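# WEAK\* SEQUENTIAL COMPACTNESS, THE SPLITTING NUMBER AND STRONG WELL-POSEDNESS OF MULTI-VALUED VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask in which Banach spaces two results of Oveisiha on variational inequalities with the limiting subdifferential of a locally Lipschitz function are valid. For the kernel $\eta(x,y)=x-y$ and monotone hemicontinuous operators, we prove that the metric characterization of strong well-posedness holds in $X$ if and only if the dual unit ball is weak\* sequentially compact. On every space containing $\ell_1(\mathfrak s)$, where $\mathfrak s$ is the splitting number, we construct a Lipschitz function with monotone, nowhere empty limiting subdifferential for which both this characterization and the passage from Minty solutions to solutions fail. For each of the two statements, the least density of a counterexample is exactly $\mathfrak s$. Both are false in $\ell_\infty$ and $L^\infty[0,1]$, and their validity in $\ell_1(\omega_1)$ is independent of ZFC.

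2020 *Mathematics Subject Classification:* 49K40; 49J52; 46B26; 03E17

*Keywords:* limiting subdifferential, variational inequality, well-posedness, weak\* sequential compactness, splitting number

## 1. INTRODUCTION

Furi and Vignoli [7] showed that well-posedness in the sense of Tykhonov [17] can be detected from the size of the sets of approximate solutions. Such a criterion does not mention the solution, so it is also an existence theorem. Well-posedness was carried over to hemivariational inequalities by Goeleven and Mentagui [9]. For Clarke's subdifferential, a metric characterization was given by Xiao, Huang and Wong [18], and the relation with unique solvability was studied in [15, 19]. Dey and Reich [4] obtained metric characterizations for split multi-valued problems in Hilbert spaces. Oveisiha [14] replaced Clarke's subdifferential by the limiting one and stated two such results for an arbitrary Banach space: a Minty-type lemma [14, Theorem 1] and a metric characterization [14, Theorem 3]. Both proofs extract weak\* convergent sequences from bounded sets of subgradients, which is not always possible.

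The closest earlier work is that of Borwein and Fitzpatrick [3]. They related sequential properties of the dual ball to the comparison of sequential and topological limiting subdifferentials, and showed that the sequential one need not be weak\* closed. Basic rules of the limiting calculus are known to characterize Asplund spaces [6, 12], and Lassonde [11] treated Minty inequalities for subdifferentials obeying a separation principle. These results do not decide where the two statements of [14] are true. As we shall see, the Asplund property is not the dividing line.

In this paper we show that, for $\eta(x,y)=x-y$, monotone hemicontinuous operators and locally Lipschitz functions, the metric characterization holds exactly in the spaces with weak\* sequentially compact dual ball. In these spaces every Minty solution is also a solution. A counterexample to the latter statement is harder to find, because its subdifferential must be monotone and nonempty at every point. We construct one in every space containing $\ell_1(\mathfrak s)$, and its sets of approximate solutions are punctured segments. No space of density less than $\mathfrak s$ carries a counterexample to either statement. Section 2 fixes the definitions. Section 3 contains the positive result, the two constructions and their consequences.

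## 2. NOTATIONS AND PRELIMINARIES

Throughout, $X$ is a real Banach space and $B^*$ is the closed unit ball of $X^*$. The density $\operatorname{dens}X$ is the least cardinality of a dense subset. For a nonempty bounded set $D\subset X^*$ we put $\sigma_D(x)=\sup_{\xi\in D}\langle\xi,x\rangle$.

**Definition 1** ([12])**.** Let $J:X\to\mathbb R$ be locally Lipschitz and $\delta>0$. Put
$$\widehat\partial_\delta J(x)=\Big\{\xi\in X^*:\ \liminf_{h\to0}\frac{J(x+h)-J(x)-\langle\xi,h\rangle}{\|h\|}\ge-\delta\Big\}.$$
The limiting subdifferential $\partial_MJ(x)$ consists of the weak\* limits of sequences $\xi_m\in\widehat\partial_{\delta_m}J(x_m)$ with $x_m\to x$ and $\delta_m\to0$.

By [12, Theorem 1.89], this agrees with the definition through normal cones used in [14]. The set $\partial_MJ(x)$ does not change under equivalent renorming.

*Remark 1.* Let $D\subset X^*$ be nonempty, convex and weak\* compact. If $\langle\xi,h\rangle\le\sigma_D(h)+\delta\|h\|$ for all $h$, then $\xi\in D+\delta B^*$ by separation. In particular, if $J(x+h)-J(x)\le\sigma_D(h)$ for all small $h$, then $\widehat\partial_\delta J(x)\subset D+\delta B^*$.

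**Definition 2.** Let $A:X\to X^*$ and $\eta:X\times X\to X$.

1. $A$ is *hemicontinuous* if $\langle A(x+tw),w\rangle\to\langle Ax,w\rangle$ as $t\downarrow0$, for all $x,w$.
2. $A$ is *invariant monotone* if $\langle Ay,\eta(x,y)\rangle+\langle Ax,\eta(y,x)\rangle\le0$ for all $x,y$.
3. $\eta$ is *skew* if $\eta(x,y)=-\eta(y,x)$ for all $x,y$.
4. $\eta$ satisfies *Condition C* if $\eta(y,y_t)=-t\eta(x,y)$ and $\eta(x,y_t)=(1-t)\eta(x,y)$ whenever $y_t=y+t\eta(x,y)$ and $t\in[0,1]$.

For $\eta(x,y)=x-y$, invariant monotonicity is ordinary monotonicity. Under Condition C we have $y=y_t+\eta(y,y_t)$, so the first identity, applied to the pair $(y,y_t)$, gives
$$\eta(y+t\eta(x,y),y)=t\eta(x,y),\qquad t\in[0,1].\tag{2.1}$$

Given $f\in X^*$ and $\epsilon\ge0$, let $\Omega(\epsilon)$ be the set of all $\bar x\in X$ such that
$$\forall x\in X\ \ \exists\xi\in\partial_MJ(\bar x):\quad\langle A\bar x-f+\xi,\eta(x,\bar x)\rangle\ge-\epsilon\|\eta(x,\bar x)\|.$$
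The solutions of the problem $MVLI(A,f,J)$ of [14] are the points of $\Omega(0)$. A point $\bar x$ solves the associated Minty problem $AMVLI(A,f,J)$ if
$$\forall x\in X\ \ \exists\xi\in\partial_MJ(x):\quad\langle Ax-f+\xi,\eta(x,\bar x)\rangle\ge0.$$

**Definition 3** ([14])**.** $MVLI(A,f,J)$ is *strongly well-posed* if it has exactly one solution $\bar x$, and $\eta(\bar x,x_n)\to0$ whenever $x_n\in\Omega(\epsilon_n)$ and $\epsilon_n\downarrow0$.

The metric condition under study is
$$\Omega(\epsilon)\ne\varnothing\ \text{ for all }\epsilon>0,\qquad\operatorname{diam}\Omega(\epsilon)\to0\ \text{ as }\epsilon\downarrow0.\tag{2.2}$$
It is invariant under equivalent renorming.

**Definition 4.** Let $\eta(x,y)=x-y$. Call $(A,f,J)$ *admissible* if $A$ is monotone and hemicontinuous, $f\in X^*$, and $J$ is locally Lipschitz. We say that $X$ has

- *property* (W) if, for all admissible data, strong well-posedness is equivalent to (2.2);
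- *property* (M) if, for all admissible data with $\partial_MJ$ monotone, every solution of $AMVLI(A,f,J)$ solves $MVLI(A,f,J)$.

As stated, [14, Theorem 3] would give (W), and [14, Theorem 1] would give (M), in every Banach space.

**Definition 5** ([1])**.** A set $S\subset\mathbb N$ *splits* $I\subset\mathbb N$ if both $I\cap S$ and $I\setminus S$ are infinite. A family is *splitting* if every infinite $I\subset\mathbb N$ is split by one of its members. The *splitting number* $\mathfrak s$ is the least cardinality of a splitting family.

One has $\aleph_1\le\mathfrak s\le\mathfrak c=2^{\aleph_0}$, and Martin's axiom implies $\mathfrak s=\mathfrak c$; see [1]. The connection between $\mathfrak s$ and sequential compactness is due to Booth [2].

## 3. MAIN RESULTS

We first prove the positive statements. The next lemma replaces the closed graph property invoked in [14]. It suffices because the subgradient in the definition of $\Omega(\epsilon)$ may depend on the test point.

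**Lemma 1.** *Let $B^*$ be weak\* sequentially compact and $J$ locally Lipschitz. If $x_n\to x$, $w_n\to w$ and $\xi_n\in\partial_MJ(x_n)$, then some $\xi\in\partial_MJ(x)$ satisfies $\langle\xi,w\rangle=\limsup_n\langle\xi_n,w_n\rangle$.*

*Proof.* If $J$ is $\ell$-Lipschitz near $x$, its $\delta$-subgradients near $x$ have norm at most $\ell+\delta$. So $(\xi_n)$ is bounded, and we may assume that $\langle\xi_n,w\rangle$ converges to the stated upper limit. Choose $y_n$ and $\zeta_n\in\widehat\partial_{1/n}J(y_n)$ with $\|y_n-x_n\|\le1/n$ and $|\langle\zeta_n-\xi_n,w\rangle|\le1/n$. The bounded sequence $(\zeta_n)$ has a weak\* convergent subsequence, whose limit is the required $\xi$. □

**Theorem 1.** *Let $B^*$ be weak\* sequentially compact, $J$ locally Lipschitz and $A$ hemicontinuous, and let $\eta$ satisfy Condition C.*

(i) *Every solution of $AMVLI(A,f,J)$ solves $MVLI(A,f,J)$.*

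(ii) *Suppose also that $A$ is invariant monotone and that $\eta$ is skew and continuous in its second argument. Then every $\Omega(\epsilon)$ is closed, and (2.2) implies strong well-posedness.*

*Proof.* (i) Let $\bar x$ solve $AMVLI(A,f,J)$, let $z\in X$ and put $w=\eta(z,\bar x)$. By (2.1), there are $\xi_n\in\partial_MJ(\bar x+w/n)$ with $\langle A(\bar x+w/n)-f+\xi_n,w\rangle\ge0$. Hemicontinuity and Lemma 1 give $\xi\in\partial_MJ(\bar x)$ with $\langle A\bar x-f+\xi,w\rangle\ge0$.

(ii) Let $x_n\in\Omega(\epsilon_n)$, $x_n\to\bar x$ and $\epsilon_n\to\epsilon\ge0$. We claim that $\bar x\in\Omega(\epsilon)$. For each $x$, monotonicity and skewness give $\xi_n\in\partial_MJ(x_n)$ with
$$\langle Ax-f+\xi_n,\eta(x,x_n)\rangle\ge-\epsilon_n\|\eta(x,x_n)\|.$$
By Lemma 1, some $\xi\in\partial_MJ(\bar x)$ satisfies $\langle Ax-f+\xi,\eta(x,\bar x)\rangle\ge-\epsilon\|\eta(x,\bar x)\|$. Taking $x=\bar x+w/m$ with $w=\eta(z,\bar x)$, we obtain $\zeta_m\in\partial_MJ(\bar x)$ such that
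$$\langle A(\bar x+w/m)-f+\zeta_m,w\rangle\ge-\epsilon\|w\|.$$
Hemicontinuity and a second application of Lemma 1 prove the claim. In particular, $\Omega(\epsilon)$ is closed.

Under (2.2), any sequence $x_n\in\Omega(1/n)$ is Cauchy, and its limit $\bar x$ is a solution by the claim. Since $\Omega(0)\subset\Omega(\epsilon)$, the solution is unique and every approximating sequence converges to it. For such a sequence, $\eta(\bar x,x_n)\to\eta(\bar x,\bar x)=0$. □

For general kernels the converse in (ii) fails even in the plane.

*Example 1.* On $\mathbb R^2$ let $\eta(x,y)=(x_1-y_1,0)$, $A=0$, $f=0$ and
$$J(x)=\frac{x_1^3}{3}+\frac{x_1x_2^2}{1+x_2^4}.$$
All assumptions of Theorem 1 hold, and $\Omega(\epsilon)=\{x:x_1^2+x_2^2/(1+x_2^4)\le\epsilon\}$. The problem is strongly well-posed, although $\Omega(\epsilon)$ is unbounded for every $\epsilon>0$.

**From now on, $\eta(x,y)=x-y$.**

**Theorem 2.** *For a Banach space $X$ the following are equivalent:*

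(i) *$B^*$ is weak\* sequentially compact;*

(ii) *$X$ has property* (W)*;*

(iii) *$\Omega(\epsilon)$ is closed for all admissible data and all $\epsilon>0$.*

*If* (i) *fails, there is a Lipschitz function $J$ with nowhere empty limiting subdifferential such that $MVLI(0,0,J)$ has no solution, while for $0<\epsilon<1/2$ the set $\Omega(\epsilon)$ is nonempty, is not closed and has diameter at most $4\epsilon$.*

*Proof.* Strong well-posedness always implies (2.2). Indeed, otherwise one could choose $x_n\in\Omega(1/n)$ bounded away from the solution. Thus (i) implies (ii) and (iii) by Theorem 1, and it remains to prove the last assertion.

*Step 1. A uniformly divergent sequence.* Fix $v\in X$ and $v^*\in X^*$ with $\|v\|=\|v^*\|=\langle v^*,v\rangle=1$. Take $u_n\in B^*$ with no weak\* convergent subsequence. Replacing $u_n$ by $(u_n-\langle u_n,v\rangle v^*)/2$ preserves this property, so we may assume $\langle u_n,v\rangle=0$.

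For a bounded sequence $(\xi_n)$ in $X^*$ put
$$\operatorname{osc}(\xi_n)=\sup_{\|x\|\le1}\big(\limsup_n\langle\xi_n,x\rangle-\liminf_n\langle\xi_n,x\rangle\big).$$
After passing to a subsequence, there is $\kappa\in(0,1]$ such that every subsequence of $(u_n)$ has oscillation at least $\kappa$. Otherwise we could extract successive subsequences of oscillation at most $1/j$, and their diagonal would converge weak\*. Put $r=\kappa/10$.

*Step 2. The function.* For $n,k\ge1$ set
$$z_n=2^{-n}v,\qquad c_{n,k}=z_n+2^{-n-k}v,\qquad g_{n,k}=(-1)^ku_n-(1-2^{-n})v^*.$$
Let $Z=\{0,z_1,z_2,\dots\}$, and let $B_{n,k}$ be the closed ball with center $c_{n,k}$ and radius $4^{-n-k}$. These balls are pairwise disjoint and form a locally finite family in $X\setminus Z$. On $B_{n,k}$ we have $2^{-n}\le\|x\|\le2^{1-n}$ and $\operatorname{dist}(x,Z)\ge2^{-n-k-1}$.

Choose a closed nowhere dense set $E\subset[0,1]$ having positive measure in every interval $[0,t]$, $t>0$. Let $\theta(t)$ be the measure of $E\cap(-\infty,t]$, and define
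$$b_{n,k}(x)=\theta\Big(\min\big\{\langle g_{n,k},x-c_{n,k}\rangle,\ r(4^{-n-k}-\|x-c_{n,k}\|)\big\}\Big).$$
This function vanishes outside $B_{n,k}$ and takes values in $[0,4^{-n-k}]$. Since $\theta$ is nondecreasing and $1$-Lipschitz,
$$b_{n,k}(x+h)-b_{n,k}(x)\le\max\{\langle g_{n,k},h\rangle,\ r\|h\|\}.\tag{3.1}$$
Put $b=\sup_{n,k}b_{n,k}$ and $J=v^*+b$. As $\|g_{n,k}\|\le2$, the function $J$ is $3$-Lipschitz.

The minimum inside $\theta$ is continuous and is not constant on any ball, while $\theta$ is locally constant off $E$. Hence $b$ is locally constant on a dense open set, and $v^*\in\partial_MJ(x)$ for every $x$.

*Step 3. Its subgradients.* We have $0\le b\le4\operatorname{dist}(\cdot,Z)^2$. So $b$ has Fréchet derivative $0$ at every point outside the balls, including the points of $Z$. Near each point of $B_{n,k}$ it equals $b_{n,k}$. By (3.1) and Remark 1, every $\zeta\in\widehat\partial_\delta b(x)$ satisfies either $\|\zeta\|\le\delta$ or, for some $n,k$,
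$$x\in B_{n,k}\quad\text{and}\quad\zeta\in\operatorname{co}(\{g_{n,k}\}\cup rB^*)+\delta B^*.\tag{3.2}$$
In the second case $\langle v^*+\zeta,v\rangle\ge2^{-n}-\delta\ge\|x\|/2-\delta$. Passing to limits, we get
$$\langle\xi,v\rangle\ge\min\{1,\|x\|/2\}\qquad\text{for all }\xi\in\partial_MJ(x).\tag{3.3}$$

We next show that
$$\partial_MJ(0)\subset v^*+\tfrac12B^*.\tag{3.4}$$
Let $\zeta_m\in\widehat\partial_{\delta_m}b(x_m)$ converge weak\* to $\zeta$, where $x_m\to0$ and $\delta_m\to0$. If $\|\zeta_m\|\le\delta_m$ infinitely often, then $\zeta=0$. Otherwise (3.2) gives, along a subsequence,
$$\zeta_m=\lambda_mg_{n_m,k_m}+\nu_m,\qquad\lambda_m\to\lambda\in[0,1],\qquad\|\nu_m\|\le r+\delta_m,$$
with $n_m$ strictly increasing and all $k_m$ of the same parity. Then
$$\lambda\kappa\le\operatorname{osc}(\lambda_mg_{n_m,k_m})=\operatorname{osc}(\zeta_m-\nu_m)\le2r.$$
Thus $\lambda\le1/5$ and $\|\zeta\|\le2\lambda+r\le1/2$, which proves (3.4).

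*Step 4. Approximate solutions.* Let $A=0$, $f=0$ and $0\le\epsilon<1/2$. Testing a point $x\in\Omega(\epsilon)$ in the direction $-v$ gives $\xi\in\partial_MJ(x)$ with $\langle\xi,v\rangle\le\epsilon$. By (3.3) and (3.4),
$$\Omega(\epsilon)\subset\{x:0<\|x\|\le2\epsilon\}.\tag{3.5}$$

On the other hand, $\theta'(t)=1$ for arbitrarily small $t>0$, by Lebesgue's density theorem. Hence, for a suitable small $s>0$, the function $J$ has Fréchet derivative
$$v^*+g_{n,k}=(-1)^ku_n+2^{-n}v^*$$
at the point $c_{n,k}-sv\in B_{n,k}$. Letting $k\to\infty$ through even and through odd values, we find that both functionals $\pm u_n+2^{-n}v^*$ belong to $\partial_MJ(z_n)$. At any $h\in X$, one of them is at least $-2^{-n}\|h\|$. Therefore $z_n\in\Omega(2^{-n})$. Since $z_n\to0$, all the assertions follow from (3.5). □

The subdifferential just constructed is not monotone. To obtain a monotone one, we need a convex set whose faces are all large. The norm in the next lemma has a strong form of the octahedrality of Godefroy [8]. Passing to a minimal preimage of a cube is a standard topological device. For the relation between cubes and copies of $\ell_1(\Gamma)$, see Talagrand [16].

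**Lemma 2.** *Let a Banach space $H$ contain an isomorphic copy of $\ell_1(\Gamma)$, with $\Gamma$ uncountable. Then there are an equivalent norm, vectors $(e_\gamma)_{\gamma\in\Gamma}$ with $\|e_\gamma\|\le3$, and a weak\* compact convex subset $K$ of the dual unit ball with nonempty norm interior, such that for every $x\in H$:*

(a) *for all but countably many $\gamma$, one has $\|x+te_\gamma\|\ge\|x\|+|t|$ for all $t\in\mathbb R$;*

(b) *for every $\alpha\in\{-1,1\}^\Gamma$ there is $\xi\in K$ with $\langle\xi,x\rangle=\sigma_K(x)$ and $\langle\xi,e_\gamma\rangle=\alpha_\gamma$ for all but countably many $\gamma$.*

*Proof.* Denote the original norm by $|\cdot|$. Choose $e_\gamma$ and $c\in(0,1]$ with
$$c\sum|t_\gamma|\le\Big|\sum t_\gamma e_\gamma\Big|\le\sum|t_\gamma|,$$
and put $\pi(\xi)=(\langle\xi,e_\gamma\rangle)_\gamma$. By the Hahn–Banach theorem, $\pi$ maps some weak\* compact set onto $\{-1,1\}^\Gamma$. By compactness and Zorn's lemma, there is a minimal such set $L$.

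We first prove (b) with $L$ in place of $K$. The set $U_m=\{\xi\in L:\langle\xi,x\rangle>\sigma_L(x)-1/m\}$ is nonempty and relatively open. By minimality, $\pi(L\setminus U_m)$ is a proper closed subset of the cube. Its complement therefore contains a point that agrees with $\alpha$ outside a finite set $I_m$. This point is $\pi(\xi_m)$ for some $\xi_m\in U_m$. Any weak\* cluster point $\xi$ of $(\xi_m)$ attains $\sigma_L(x)$, and $\pi(\xi)$ agrees with $\alpha$ outside $\bigcup_mI_m$.

Put $q(x)=\max_{\xi\in L}|\langle\xi,x\rangle|$. Apply what we have just proved to $\pm x$ and to the two constant patterns. This gives $q(x+te_\gamma)\ge q(x)+|t|$ for all $t$, outside a countable set of indices $\gamma$. Thus the equivalent norm $\|x\|=2q(x)+|x|$ satisfies (a), and $\|e_\gamma\|\le3$.

Let $D$ be the convex set of all $\xi\in H^*$ with $|\xi|\le1$ that vanish on all but countably many $e_\gamma$. Every weak\* cluster point of a sequence in $D$ lies in $D$, so $\sigma_D(x)$ is attained. We claim that $\sigma_D(x)\ge c|x|/4$.

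Write $Y_I$ for the closed span of $\{e_\gamma:\gamma\in I\}$. By the Hahn–Banach theorem, it suffices to find a countable $I$ with $\operatorname{dist}(x,Y_{\Gamma\setminus I})\ge c|x|/4$ in the original norm. If $I=\varnothing$ does not work, take $y\in Y_\Gamma$ with $|x-y|<c|x|/4$, and let $I$ be the support of $y$. Then
$$\operatorname{dist}(x,Y_{\Gamma\setminus I})\ge c|y|-|x-y|\ge c|x|/2.$$
This proves the claim, so the weak\* closure of $D$ contains a ball about $0$.

Let $K$ be the weak\* closed convex hull of $L+D$. It has nonempty interior, and $\sigma_K=\sigma_L+\sigma_D\le\|\cdot\|$. Adding a maximizer in $D$ to the maximizer found in $L$ gives (b). □

Now suppose that $X$ contains a copy of $\ell_1(\mathfrak s)$. Fix a splitting family of cardinality $\mathfrak s$. For each member $S$ and each $i\in\{0,1\}$, define $s:\mathbb Z\to\{-1,1\}$ by letting $s(n)=1$ exactly when $\lfloor(n+i)/2\rfloor\in S$. The family $\mathcal S$ of these functions has the following property.

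**(S)** For every infinite $I\subset\mathbb N$ there is $s\in\mathcal S$ such that each of the relations $s(n)=s(n+1)=1$ and $s(n)=s(n+1)=-1$ holds for infinitely many $n\in I$.

Indeed, choose $i$ so that $n+i$ is even for infinitely many $n\in I$, and split the set of the corresponding numbers $(n+i)/2$.

Put $\Gamma=\mathcal S\times\omega_1$. Since $|\Gamma|\le\mathfrak s$, some closed hyperplane $H\subset X$ contains a copy of $\ell_1(\Gamma)$. Apply Lemma 2 to $H$, choose $v\notin H$, and renorm $X$ by $\|y+tv\|=\|y\|+|t|$ for $y\in H$. Identify $H^*$ with the functionals vanishing at $v$. Then $K\subset B^*$, and (a) and (b) hold for every $x\in X$.

For $x\in X$, $n\in\mathbb Z$ and $\beta<\omega_1$ define
$$p(x)=\sigma_K(x),\qquad F(x)=\{\xi\in K:\langle\xi,x\rangle=p(x)\},$$
$$K_{n,\beta}=\{\xi\in K:\ \langle\xi,e_{(s,\beta')}\rangle=s(n)\text{ for all }s\in\mathcal S\text{ and }\beta\le\beta'<\omega_1\}.$$
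The map $F$ is the subdifferential of the convex function $p$, so it is monotone. The sets $K_{n,\beta}$ are convex and weak\* compact. Countable subsets of $\omega_1$ are bounded, so (b) gives
$$\forall x\in X\ \ \exists\beta<\omega_1\ \ \forall n\in\mathbb Z:\qquad F(x)\cap K_{n,\beta}\ne\varnothing.\tag{3.6}$$

The next construction places subgradients from $K_{n,\beta}$ at distance about $2^{-n}$ from the origin. Property (S) prevents them from converging as $n\to\infty$. Unwanted subgradients are removed by subtracting small multiples of the norm, as in the use of rough norms in [6].

**Proposition 1.** *In this setting, for every $\xi_0\in K$ there is a Lipschitz function $J:X\to\mathbb R$ such that:*

(i) *$\partial_MJ(x)\subset F(x)$ for every $x$;*

(ii) *for every $x\ne0$ and $\beta<\omega_1$ there is $n\in\mathbb Z$ with $F(x)\cap K_{n,\beta}\subset\partial_MJ(x)$;*

(iii) *$\partial_MJ(0)=\{\xi_0\}$.*

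*Proof. Step 1. Nets and local models.* Put $d_k=8^{-k}$. Choose sets $0\in M_0\subset M_1\subset\cdots$, where $M_k$ is maximal among the sets whose points have mutual distances at least $d_k$. For $k\ge1$ let $N_k=M_k\setminus M_{k-1}$.

The open balls of radius $4d_k$ centered at the points of $M_{k-1}$ are disjoint, and each contains uncountably many points of $N_k$. Otherwise a ball of radius $2d_k$ would be covered by countably many balls of radius $d_k$, and iteration would make $X$ separable. We can therefore assign colors $\beta(a)<\omega_1$ to the points $a\in N_k$ so that each of these balls contains every color. Consequently,
$$\text{every }x\in X\text{ is within }12d_k\text{ of a point of }N_k\text{ of any given color.}\tag{3.7}$$

For $a\in N_k$ put $n(a)=\lfloor-\log_2\|a\|\rfloor$ and
$$C_a=\begin{cases}\{\xi_0\}&\text{if }\|a\|\le12d_k,\\ \{\xi\in K_{n(a),\beta(a)}:\langle\xi,a\rangle\ge p(a)-24d_k\}&\text{if }\|a\|>12d_k.\end{cases}$$
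In the second case we call $a$ an *outer point*. In both cases,
$$p(a)-\langle\xi,a\rangle\le24d_k\qquad\text{for all }\xi\in C_a.\tag{3.8}$$
Let $P_k=\{a\in N_k:C_a\ne\varnothing\}$ for $k\ge1$. Also put $P_0=\{0\}$ and $C_0=\{\xi_0\}$. For $a\in P_k$, write $d(a)=d_k$ and
$$\varphi_a(y)=\sigma_{C_a}(y-a)-d_k\|y-a\|.$$
Each $\varphi_a$ is $2$-Lipschitz and vanishes at $a$.

*Step 2. Gluing the models.* Put $r_0=1$, and for $k\ge1$ let
$$\kappa_k=2^{-k}d_k/60,\qquad R_k=d_k^2r_{k-1},\qquad r_k=R_k\exp(-1/\kappa_k).$$
Then $r_k<R_k\le\min\{d_k/8,r_{k-1}\}$. The function
$$\chi_k(t)=\max\{0,\ 1-\kappa_k\log^+(t/r_k)\}$$
equals $1$ on $[0,r_k]$ and $0$ on $[R_k,\infty)$. If $t,t'\ge0$ and $|t-t'|\le r_k$, then
$$t'\,|\chi_k(t')-\chi_k(t)|\le\frac{\kappa_kt'\,|t-t'|}{\max\{r_k,\min\{t,t'\}\}}\le2\kappa_k|t-t'|.\tag{3.9}$$
Define $J_0=\varphi_0$ and
$$J_k(y)=J_{k-1}(y)+\sum_{a\in P_k}\chi_k(\|y-a\|)\,\big[J_{k-1}(a)+\varphi_a(y)-J_{k-1}(y)\big].\tag{3.10}$$
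At each point, at most one term of the sum is nonzero.

Write $\Delta_hu(x)=u(x+h)-u(x)$. We prove two claims together by induction on $k$. First, $J_k$ is $3$-Lipschitz. Second, for every $x$ there are finitely many points $a\in P_0\cup\dots\cup P_k$ and weights $w_a>0$ of sum $1$ such that, with $\mu=\sum_aw_ad(a)$,
$$\Big|\Delta_hJ_k(x)-\sum_aw_a\Delta_h\varphi_a(x)\Big|\le(1-2^{-k})\frac\mu6\|h\|\qquad\text{for }\|h\|\le r_k,\tag{3.11}$$
and
$$\|x-a\|\le d(a)/8\qquad\text{for each of these points with }a\ne0.\tag{3.12}$$

For $k=0$ take $w_0=1$. Suppose that the claims hold for $k-1$. The bracket in (3.10) then has absolute value at most $5\|y-a\|$. At most one $a\in P_k$ lies within $2R_k$ of $x$. If there is none, then $\Delta_hJ_k(x)=\Delta_hJ_{k-1}(x)$ for $\|h\|\le r_k$, and we keep the old weights.

Otherwise put $\tau=\chi_k(\|x-a\|)$. By (3.9), for $\|h\|\le r_k$,
$$|\Delta_hJ_k(x)-(1-\tau)\Delta_hJ_{k-1}(x)-\tau\Delta_h\varphi_a(x)|\le10\kappa_k\|h\|=2^{-k}\frac{d_k}6\|h\|.$$
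Multiply the old weights by $1-\tau$, give $a$ the weight $\tau$, and discard zero weights. Then (3.12) holds, because $\tau>0$ implies $\|x-a\|<R_k$. If $\mu'$ is the old value of $\mu$, the new value satisfies $\mu\ge(1-\tau)\mu'$ and $\mu\ge d_k$. So the total error is at most $(1-2^{1-k}+2^{-k})\mu\|h\|/6$, which is (3.11). Since $\mu\le1$, it follows that $|\Delta_hJ_k(x)|\le3\|h\|$ for all $x$ and all $\|h\|\le r_k$. Hence $J_k$ is $3$-Lipschitz, and the induction is complete.

We have $|J_k-J_{k-1}|\le5R_k$. Thus $J_k$ converges uniformly to a $3$-Lipschitz function $J$, and
$$|J-J_k|\le5r_k\sum_{j>k}d_j^2\le d_k^2r_k.\tag{3.13}$$

*Step 3. The prescribed subgradients occur.* Let $a\in P_k$ with $k\ge1$. Near $a$ we have $J_k=J_{k-1}(a)+\varphi_a$, so $C_a\subset\widehat\partial_{d_k}J_k(a)$. For $j>k$, all points of $P_j$ are at distance at least $d_j$ from $a$. Hence $J_j-J_{j-1}$ vanishes within $d_j/2$ of $a$, and its absolute value is at most $5d_j^2$ everywhere. It follows that $|J_j(y)-J_{j-1}(y)|\le10d_j\|y-a\|$. Summing over $j>k$ gives
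$$C_a\subset\widehat\partial_{3d_k}J(a).\tag{3.14}$$

Fix $x\ne0$ and $\beta<\omega_1$. By (3.7), choose $a_k\in N_k$ of color $\beta$ with $\|a_k-x\|\le12d_k$. These points are outer for large $k$, and along a subsequence $n(a_k)$ has a constant value $n$. Every $\xi\in F(x)\cap K_{n,\beta}$ satisfies $\langle\xi,a_k\rangle\ge p(a_k)-24d_k$, so it lies in $C_{a_k}$ along this subsequence. Now (3.14) proves (ii). Applying (3.7) and (3.14) at the origin gives $\xi_0\in\partial_MJ(0)$.

*Step 4. An estimate for all subgradients.* Let $\xi\in\widehat\partial_\delta J(x)$ with $\delta>0$. Choose $k\ge1$ so large that $d_k\le\delta$ and $\langle\xi,h\rangle\le\Delta_hJ(x)+2\delta\|h\|$ for $\|h\|\le r_k$. With the points and weights of Step 2, formulas (3.11) and (3.13) give
$$\langle\xi,h\rangle\le\sum_aw_a\Delta_h\varphi_a(x)+(3\delta+\mu/6)r_k\qquad\text{for }\|h\|\le r_k.\tag{3.15}$$

Choose $\gamma=(s,\beta)$ with $\beta$ above the colors of these finitely many points, and such that the inequality in Lemma 2(a) holds at every $x-a$. The vector $e_\gamma$, viewed as a function on $X^*$, is constant on each $C_a$. So $\sigma_{C_a}$ is affine in the direction $e_\gamma$. For $h=r_ke_\gamma/3$ we therefore have
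$$\Delta_h\varphi_a(x)+\Delta_{-h}\varphi_a(x)\le-\tfrac23d(a)r_k.$$
Adding (3.15) for $h$ and for $-h$ yields $\mu/3\le3\delta+\mu/6$, that is, $\mu\le18\delta$.

For arbitrary $h$ we have $\Delta_h\varphi_a(x)\le\sigma_{C_a}(h)+d(a)\|h\|$. Using (3.15) on the sphere $\|h\|=r_k$, and then homogeneity, we obtain
$$\langle\xi,h\rangle\le\sum_aw_a\sigma_{C_a}(h)+24\delta\|h\|\qquad\text{for all }h\in X.$$
By Remark 1, there are $\zeta_a\in C_a$ such that
$$\zeta=\sum_aw_a\zeta_a\in K,\qquad\|\xi-\zeta\|\le24\delta.\tag{3.16}$$
By (3.8) and (3.12), $p(x)-\langle\zeta_a,x\rangle\le25d(a)$ for $a\ne0$. For $a=0$ this difference is at most $2\|x\|$, and $d(0)=1$. Hence
$$0\le p(x)-\langle\zeta,x\rangle\le(25+2\|x\|)\mu\le18(25+2\|x\|)\delta.\tag{3.17}$$
Since $K$ is bounded and weak\* closed, passing to limits in (3.16) and (3.17) proves (i).

*Step 5. The origin.* Let $\xi_m\in\widehat\partial_{\delta_m}J(x_m)$ converge weak\* to $\xi$, where $x_m\to0$ and $\delta_m\to0$. The corresponding functionals $\zeta^m$ in (3.16) also converge weak\* to $\xi$. Let $\lambda_m$ be the total weight of the outer points in $\zeta^m$. We may assume that $\lambda_m\to\lambda$. If $\lambda=0$, then $\xi=\xi_0$.

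Suppose that $\lambda>0$. For large $m$ write
$$\zeta^m=(1-\lambda_m)\xi_0+\lambda_m\psi_m,$$
where $\psi_m$ is a convex combination of elements of sets $C_a$ with $a$ outer. Then $(\psi_m)$ converges weak\*.

By (3.12) and the inequality $\|a\|>12d(a)$, every outer point occurring in $\psi_m$ satisfies $\frac45\|x_m\|\le\|a\|\le\frac43\|x_m\|$. So there are integers $n_m\to\infty$ such that $n(a)\in\{n_m,n_m+1\}$ for all these points. Only countably many points occur as $m$ varies, so some $\beta<\omega_1$ exceeds all their colors. Consequently,
$$\langle\psi_m,e_{(s,\beta)}\rangle=s(n_m)\qquad\text{whenever }s\in\mathcal S\text{ and }s(n_m)=s(n_m+1).$$
By (S), for a suitable $s$ the left side equals $1$ infinitely often and $-1$ infinitely often. This contradicts the convergence of $(\psi_m)$ and proves (iii). □

**Theorem 3.** *Let $X$ contain an isomorphic copy of $\ell_1(\mathfrak s)$. Then there are a monotone bounded linear operator $A$ of rank one, a functional $f$ and a Lipschitz function $J$ such that:*

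(i) *$\partial_MJ$ is monotone and has nonempty values everywhere;*

(ii) *$0$ solves $AMVLI(A,f,J)$;*

(iii) *condition (2.2) holds, but $MVLI(A,f,J)$ has no solution.*

*More precisely, for an equivalent norm and a unit vector $v$, one has*
$$\Omega(\epsilon)=\{tv:0<|t|\le\epsilon\}$$
*for all sufficiently small $\epsilon\ge0$. In particular, $X$ has neither* (M) *nor* (W)*.*

*Proof.* We use the norm and notation introduced before Proposition 1. Choose $f$ in the interior of $K$ relative to $H^*$, and choose $\xi_0\in K\setminus\{f\}$. There is $\rho>0$ with
$$p(y)-\langle f,y\rangle\ge\rho\|y\|\qquad\text{for all }y\in H.$$
Let $J$ be given by Proposition 1. Define $v^*$ by $\langle v^*,y+tv\rangle=t$ for $y\in H$, and put $Ax=\langle v^*,x\rangle v^*$.

Assertion (i) follows from Proposition 1 and (3.6). For $x=y+tv$ and $\xi\in\partial_MJ(x)$, we have $\langle\xi,v\rangle=\langle f,v\rangle=0$ and $\langle\xi,y\rangle=p(y)$. Therefore
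$$\langle Ax-f+\xi,v\rangle=t,\qquad\langle Ax-f+\xi,y\rangle\ge\rho\|y\|.\tag{3.18}$$
Thus $\langle Ax-f+\xi,x\rangle\ge t^2+\rho\|y\|\ge0$, which proves (ii).

Let $0\le\epsilon<\min\{\rho,\|\xi_0-f\|\}$ and $x=y+tv\in\Omega(\epsilon)$. Testing in the directions $-y$ and $\pm v$ and using (3.18), we get $y=0$ and $|t|\le\epsilon$. Also $x\ne0$, because $\partial_MJ(0)=\{\xi_0\}$ and $\|\xi_0-f\|>\epsilon$.

Conversely, let $0<|t|\le\epsilon$ and $h\in X$. Choose $\beta$ as in (3.6) for the point $h$. Since $F(tv)=K$, Proposition 1(ii) gives $n$ with $K_{n,\beta}\subset\partial_MJ(tv)$. For $\xi\in F(h)\cap K_{n,\beta}$ we obtain
$$\langle A(tv)-f+\xi,h\rangle=t\langle v^*,h\rangle+p(h)-\langle f,h\rangle\ge-\epsilon\|h\|.$$
So $tv\in\Omega(\epsilon)$. This proves the formula for $\Omega(\epsilon)$, and (iii) follows. □

**Corollary 1.** *Let* (P) *denote either of the properties* (W) *and* (M)*.*

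(i) *Every Banach space with $\operatorname{dens}X<\mathfrak s$ has* (P)*. The space $\ell_1(\Gamma)$ has* (P) *if and only if $|\Gamma|<\mathfrak s$. Hence the least density of a space without* (P) *is $\mathfrak s$.*

(ii) *If $Y$ is a separable Banach space, then $Y^*$ has* (P) *if and only if $Y$ contains no isomorphic copy of $\ell_1$. In particular,* (P) *fails in $\ell_\infty$, $L^\infty[0,1]$ and $C[0,1]^*$.*

(iii) *If ZFC is consistent, it neither proves nor refutes that $\ell_1(\omega_1)$ has* (P)*.*

*Proof.* (i) We recall the standard argument (cf. [2]). Let $D\subset X$ be dense with $|D|<\mathfrak s$, and let $u_n\in B^*$. There are fewer than $\mathfrak s$ sets of the form $\{n:\langle u_n,x\rangle>q\}$ with $x\in D$ and $q\in\mathbb Q$. So some infinite $I\subset\mathbb N$ is split by none of them. Along $I$, the sequence $(u_n)$ converges pointwise on $D$, and hence weak\*. Theorems 1 and 2 now give (P). The remaining assertions follow from Theorem 3, since $\operatorname{dens}\ell_1(\Gamma)=|\Gamma|$ for infinite $\Gamma$.

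(ii) Odell and Rosenthal [13] proved that if a separable space $Y$ contains no copy of $\ell_1$, then every bounded sequence in $Y^{**}$ has a weak\* convergent subsequence. In that case Theorems 1 and 2 apply to $Y^*$. If $Y$ contains $\ell_1$, restriction maps $Y^*$ onto $\ell_\infty$, which contains $\ell_1(\mathfrak c)$. Uniformly bounded preimages of its basis vectors span a copy of $\ell_1(\mathfrak c)$ in $Y^*$, and Theorem 3 applies.

(iii) The continuum hypothesis gives $\mathfrak s=\aleph_1$. Martin's axiom with $\mathfrak c>\aleph_1$ gives $\mathfrak s>\aleph_1$. Now apply (i). □

*Remark 2.* Asplund spaces and weakly compactly generated spaces have weak\* sequentially compact dual balls [5, Chapter XIII], so they have both properties whatever their density. Theorem 2 decides (W) in every Banach space. Our results leave (M) undecided in the spaces that contain no copy of $\ell_1(\mathfrak s)$ and whose dual ball is not weak\* sequentially compact, such as the space of Hagler and Odell [10].
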